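# What Forward Induction Reveals When Preferences Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarino (2023) captures forward induction by Iterative Conditional B-Dominance (ICBD) for an observer who knows the players' ordinal preferences, and asks what can be tested when they are unknown. We study an observer who varies the moves available in an opening stage with perfect information. She records exactly which of its end points survive, but sees neither the preferences nor the finite games played afterwards.

*(i)* With one observed decision node, the data are consistent with ICBD if and only if some ranking of the options meets two conditions. These can be tested in polynomial time, and money-burning games generate all such data.

*(ii)* There are data on $n$ options, covering exponentially many menus, for which every rationalization needs $2^{\Omega(n)}$ rounds of elimination.

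*(iii)* With any number of nodes, single-valued data on a subgame-closed family of menus are consistent with ICBD if and only if they are generated by nested second-price auctions.

*(iv)* For such data the test is NP-complete, already with two players, two decision nodes, and menus of at most three options. The corresponding test for backward induction takes polynomial time.

> *"[…] forward induction is notoriously fiddly […]"*
> —Sinander (2026, Section 1)

## 1. Introduction

### 1.1 Motivation & Results

A player who gives up a good payoff tells the others something about how she intends to continue. This is forward induction, and Strong Rationalizability (Pearce, 1984; Battigalli, 1997) is its standard non-equilibrium form. Guarino (2023) shows that an observer can work with it without knowing risk attitudes: ordinal preferences suffice to run his procedure ICBD. The procedure selects the backward induction outcome in perfect-information games without relevant ties (his Proposition 7). It also selects the burner's favourite outcome in money-burning games with a fine grid of amounts (his Proposition 10).

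In his Section 7.3.2, Guarino proposes dropping knowledge of the ordinal preferences too, and characterizing forward induction by conditions on observed choices. He notes that no such result is available and doubts that the general problem is tractable. We investigate how far this proposal can be taken by asking:

> *what can be tested by an observer who sees the opening moves of an interaction, but neither the preferences nor the games that follow?*

We call the end points of the observed stage *options*. The observer makes a menu of options available and records those that survive.

With one observed decision node, Theorem 1 gives the exact empirical content of ICBD. Single-valued choices must maximize a fixed ranking, so they can never separate forward from backward induction. Set-valued choices are much less restricted. In particular, once the grid of amounts is thinned, money burning can succeed on an *arbitrary* upward-closed family of menus (Corollary 2).

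Theorem 2 is our first lower bound. It exhibits data on $3m+1$ options such that, whatever the hidden games and preferences, ICBD needs more than $(3^m-1)/m$ rounds on some menu of four options. Thus choices alone can reveal a very long chain of reasoning. The bound is optimal, as a function of the number of observed menus, up to a factor polynomial in the number of options.

With several observed nodes, single-valued data do separate the two kinds of reasoning. Theorem 3 characterizes them on every tree, provided that the subgames of observed games are also observed. Subgames bid for the player who chooses among them, and the winner must afterwards give that player more than the second-highest bid. This is exactly what remains of Guarino's Proposition 7 when terminal nodes are replaced by arbitrary games and the surviving option is still unique.

Theorem 4 is our second lower bound: testing these data is NP-complete with two decision nodes. Unless $\mathsf{NP}=\mathsf{coNP}$, they have no characterization by axioms whose violations have short, efficiently checkable witnesses, such as revealed preference cycles.

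### 1.2 Related Literature

Sprumont (2000) characterizes Nash equilibrium by conditions on choices. Ray and Zhou (2001), Ray and Snyder (2013), and Schenone (2020) do so for subgame perfection and backward induction. These papers take the whole game form as observed. At the other extreme, Bossert and Sprumont (2013) show that backward induction has no testable implications if the form is entirely hidden. Our observer lies between the two. We know of no earlier characterization of forward induction with unknown preferences.

The escalation argument in Lemma 2.3 generalizes the money-burning logic of van Damme (1989), Ben-Porath and Dekel (1992), and Shimoji (2002). Our main tool is the order independence theorem of Chen and Micali (2013).

Several ingredients have relatives elsewhere:

- The choice rule in Section 3 is a threshold rule, akin to those of Tyson (2008) and Frick (2016). Our test for it is an enumeration procedure of the kind used by de Clippel and Rozen (2021).
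- The count in Theorem 2 resembles lower bounds for intersecting sorted lists (Demaine, López-Ortiz, and Munro, 2000).
- The recursion in Section 4 is close to the optimistic standard of behavior of Greenberg (1990).
- Our continuation games are variants of minimum-effort games (Van Huyck, Battalio, and Beil, 1990).

### 1.3 Synopsis

Section 2 defines the data and develops the tools. Section 3 treats one observed decision node and Section 4 treats several. Section 5 discusses the scope of the results. The proofs are in Appendix A.

## 2. Game-Theoretical Framework

### 2.1 Dynamic Games & Dominance

Fix a finite set $I$ of at least two players. A *game* is a finite dynamic game with perfect recall and no chance moves. Simultaneous moves and indifferences are allowed, and a game may consist of a single outcome. We write $S_i$ for the reduced strategies of player $i$. A *restriction* is a nonempty product $R=\prod_i R_i\subseteq S$. For an information set $h$ of $i$, the sets $R_i(h)$ and $R_{-i}(h)$ contain the members of $R_i$ and $R_{-i}$ that allow $h$.

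**Definition 2.1 (Dominance).** A strategy $s_i\in R_i$ is *conditionally B-dominated in $R$* if $i$ has an information set $h$, with $s_i\in R_i(h)$ and $R_{-i}(h)\neq\emptyset$, such that on every nonempty $Q\subseteq R_{-i}(h)$ some member of $R_i(h)$ weakly dominates $s_i$.

Given Bernoulli utilities, $s_i$ is *conditionally dominated in $R$* if, for some $h$ with $s_i\in R_i(h)$ and $R_{-i}(h)\neq\emptyset$, a mixture over $R_i(h)$ strictly dominates $s_i$ on $R_{-i}(h)$.

By the minimax theorem, the latter dominance at $h$ means that $s_i$ is a best reply in $R_i(h)$ to no belief on $R_{-i}(h)$. Beliefs may be correlated.

ICBD deletes all conditionally B-dominated strategies in each round. An *elimination sequence* starts from $S$ and deletes some conditionally dominated strategies at each step. It is *complete* if none remains at the end, and *maximal* if every step deletes all of them. The maximal sequence is Strong Rationalizability (Shimoji and Watson, 1998).

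**Remark 2.1 (Chen and Micali, 2013).** *In a game with Bernoulli utilities, the final restrictions of any two complete elimination sequences induce the same set of terminal histories.*

The next lemma is essentially due to Börgers (1993), Gafarov and Salcedo (2015), and Weinstein (2016). It also underlies Guarino's Theorem 3.

**Lemma 2.1 (Ordinal & Cardinal Dominance).** *For any Bernoulli utilities representing the preferences, conditional B-dominance implies conditional dominance. The two coincide if $u_i(z)=1-M^{-r_i(z)}$, where $M>|S|$ and $r_i(z)\ge1$ is the rank of the indifference class of $z$, counted from the bottom.*

### 2.2 Choice Data

An *observed tree* $T$ is a finite tree in which each decision node belongs to one player. Its leaves form the set $X$ of *options*. A *menu* is a nonempty subset of $X$. *Data* consist of a family $\mathcal D$ of menus and a nonempty set $C(A)\subseteq A$ for each $A\in\mathcal D$.

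A *completion* specifies a game $G_x$ for each option $x$, together with preferences over the disjoint union of their outcomes. The game $\Gamma_A$ is obtained from $T$ by removing the branches that contain no member of $A$, and attaching $G_x$ as a subgame at each $x\in A$. An option *survives* if some surviving strategy profile reaches it.

**Definition 2.2 (Rationalizable Data).** The data are *FI-rationalizable* if there is a completion such that, for every $A\in\mathcal D$, the set of options that survive ICBD in $\Gamma_A$ is $C(A)$. They are *cardinally FI-rationalizable* if the same holds for Strong Rationalizability and some completion with Bernoulli utilities.

One value of $M$ in Lemma 2.1 serves all menus. Hence every ordinal rationalization is a cardinal one, round by round. We therefore prove necessary conditions for arbitrary Bernoulli utilities, and our constructions work for every choice of them. Throughout, utilities in completions are normalized to be strictly positive.

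### 2.3 Aspirations

Fix a game $G$ with positive utilities. The *guarantee* of player $i$ in a restriction $P$ is
$$g_i(P):=\min_{\mu\in\Delta(P_{-i})}\ \max_{s_i\in P_i}u_i(s_i,\mu),$$
and we set $g_i(\emptyset):=0$.

**Definition 2.3 (Reductions).** Let $\theta\in\mathbb R^I_+$. A strategy $s_i\in P_i$ is *$\theta$-dominated in $P$* if either

- it is conditionally dominated in $P$; or
- there is no belief on $P_{-i}$ to which it is a best reply in $P_i$ and against which it earns at least $\theta_i$.

A *$\theta$-reduction* is obtained from $S$ by finitely many steps, possibly none, each deleting some $\theta$-dominated strategies. If a player loses all her strategies, we stop and the reduction is $\emptyset$. A $\theta$-reduction is *complete* if it is empty or contains no $\theta$-dominated strategy.

Every $\theta$-reduction is a $\theta'$-reduction for $\theta'\ge\theta$. Below, $e_i$ is the $i$-th unit vector, $\vee$ is the coordinatewise maximum, and ${\downarrow}V:=\{\theta\in\mathbb R^I_+:\theta\le v\text{ for some }v\in V\}$.

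**Lemma 2.2 (Aspirations).** *The $0$-dominated strategies are exactly the conditionally dominated ones. Moreover:*

1. *All complete $\theta$-reductions induce the same set of outcomes $Z(\theta)$, and $Z(\theta')\subseteq Z(\theta)$ for $\theta'\ge\theta$. Write $D(G):=\{\theta:Z(\theta)\ne\emptyset\}$.*
2. *If $\theta\in D(G)$ and some $\theta$-reduction $P$ has $g_i(P)\ge t$, then $\theta\vee te_i\in D(G)$.*
3. *$D(G)={\downarrow}V$ for a finite nonempty set $V$ of strictly positive vectors.*
4. *Let $t>0$. If some complete $te_i$-reduction has $g_i\le t$, then every $te_i$-reduction does.*

For player $i$, we summarize $G$ by its *cap* and its set of *resting points*:
$$c_i(G):=\max\{t: te_i\in D(G)\},$$
$$F_i(G):=\{t>0: g_i(P)\le t\text{ for every }te_i\text{-reduction }P\}.$$
The cap is the highest aspiration of $i$ that $G$ can sustain. A resting point is an aspiration that does not generate a guarantee above itself. We have
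$$[c_i(G),\infty)\subseteq F_i(G).\tag{2.1}$$
Indeed, part 2 of the lemma gives this at the cap. Above the cap, complete reductions are empty and part 4 applies.

**Lemma 2.3 (Escalation).** *Suppose that player $i$ publicly picks $x$ from a finite set $A$, after which $G_x$ is played. Write $c_x:=c_i(G_x)$ and $F_x:=F_i(G_x)$. Let $(R^k)_{k\ge0}$ be the maximal elimination sequence and $\gamma^k:=g_i(R^k)$. Let $P_x^k$ be the restriction of $G_x$ induced by $R^k$, taken to be empty if no strategy in $R_i^k$ picks $x$. Then:*

1. *$\gamma^k=\max_x g_i(P^k_x)$, and $P_x^{k+1}$ is a $\gamma^ke_i$-reduction of $G_x$.*
2. *$P_x^\infty$ is a complete $\gamma^\infty e_i$-reduction of $G_x$, and*
$$\gamma^\infty=\min\bigcap_{x\in A}F_x .$$

*In particular, $x$ survives if and only if $c_x\ge\gamma^\infty$.*

Each option raises the player's guarantee, which changes the meaning of every other option. The process ends at the first resting point common to all of them.

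## 3. One Observed Move

In this section $T$ has a single decision node, which belongs to Ann.

### 3.1 Characterization

Given a linear order $>$ on $X$ and a menu $B\in\mathcal D$, let
$$L(B):=\{x\in X: x\le y\text{ for some }y\in B\setminus C(B)\}.$$
These are the options ranked no higher than something rejected from $B$.

**Definition 3.1 (Consistent Order).** The order is *consistent* if, for all $A,B\in\mathcal D$:

- **(C1)** $C(B)\cap L(B)=\emptyset$;
- **(C2)** if $A\subseteq B\cup L(B)$, then $A\cap C(B)\subseteq C(A)$.

Condition (C1) ranks chosen options above rejected ones. Condition (C2) says that a chosen option stays chosen if we remove other options, or add options ranked below a rejected one.

A *money-burning completion* consists of a simultaneous-move base game between Ann and Bob and distinct integers $b(x)\ge0$. The game $G_x$ is the base game with $b(x)$ subtracted from Ann's payoff. As in Guarino (2023, Section 6.3), Ann has a unique favourite profile in the base game, at which Bob plays his unique best reply.

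**Theorem 1.** *For one observed decision node and any family of menus, the following are equivalent:*

1. *the data are FI-rationalizable;*
2. *they are cardinally FI-rationalizable;*
3. *they admit a consistent order;*
4. *they are FI-rationalizable by a money-burning completion.*

*These properties can be tested in time polynomial in the size of the data.*

**Corollary 1 (Unique Choices).** *With one observed decision node, single-valued data are FI-rationalizable if and only if they maximize a linear order.*

### 3.2 On Money-Burning Games

Suppose that Ann's favourite profile pays her more than one unit above every other profile. If she may burn any integer amount, Guarino's Proposition 10 says that she obtains that profile and burns nothing. On a sparse set of amounts, any monotone pattern of success and failure can occur.

**Corollary 2 (Sparse Menus).** *Let $N:=\{1,3,7,\dots,2^n-1\}$. Let $\mathcal M$ be any family of nonempty subsets of $N$ that is closed under supersets. There is a base game with the gap just described such that, for every nonempty $K\subseteq N$, if Ann may burn the amounts in $\{0\}\cup K$, then:*

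- *for $K\in\mathcal M$, the only ICBD outcome is that she burns nothing and obtains her favourite profile;*
- *for $K\notin\mathcal M$, every available amount survives ICBD.*

### 3.3 Revealed Depth of Reasoning

**Example 1 (Triples).** Let $X$ consist of an option $0$ and $m$ disjoint triples $N_1,\dots,N_m$. A *transversal* is a set $\kappa$ consisting of one member of each triple. The data are
$$C(\{0\}\cup N_\ell)=\{0\}\quad\text{for }\ell=1,\dots,m,$$
$$C(X\setminus\kappa)=X\setminus\kappa\quad\text{for every transversal }\kappa .$$
Thus a complete triple singles out $0$, whereas nothing is rejected if every triple is incomplete. $\diamond$

**Theorem 2.** *The data in Example 1 are FI-rationalizable. In every ordinal or cardinal rationalization of them, there is an $\ell$ such that a member of $N_\ell$ still survives after $\lceil(3^m-1)/m\rceil$ rounds in the game with menu $\{0\}\cup N_\ell$.*

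*Conversely, FI-rationalizable data with one decision node, $n$ options, and $d$ menus have a rationalization in which ICBD stops within $2n(1+nd)$ rounds on every menu.*

Example 1 has $n=3m+1$ and $d=3^m+m$. Hence the two bounds differ by a factor $O(n^3)$, and the worst case on $n$ options is $2^{\Theta(n)}$.

## 4. Several Observed Moves

### 4.1 Nested Auctions

For a node $h$ of $T$, let $A_h$ be the set of members of $A$ at or below $h$. The family $\mathcal D$ is *subgame-closed* if $A_h\in\mathcal D$ whenever $A\in\mathcal D$ and $A_h\neq\emptyset$. In this section the data are single-valued, and we identify $C(A)$ with its element.

**Definition 4.1 (Nested Second-Price Auctions).** A *claim system* assigns to each option $x$ a finite nonempty set $V_x\subseteq\mathbb R^I$ of *claims*. For each $i$, all claims, of the same or of different options, have distinct $i$-th coordinates.

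Given a menu $A$, we define a winner $w_h$ and a set $W_h\subseteq V_{w_h}$ at every node with $A_h\ne\emptyset$.

- At a leaf $x$, let $w_x:=x$ and $W_x:=V_x$.
- At a node $h$ of player $i$, each child $y$ with $A_y\neq\emptyset$ *bids* $\max\{v_i:v\in W_y\}$. If $y$ is the highest bidder, let $w_h:=w_y$ and
$$W_h:=\{v\in W_y: v_i\text{ exceeds the bid of every other child}\}.$$

The system *generates* the data if the winner at the root is $C(A)$ for every $A\in\mathcal D$.

If each option has one claim, this is backward induction. Otherwise, winning at one node may cost an option the claim that it needs at the next.

**Example 2 (Two Outside Options).** Bob takes $o_2$ or passes to Ann, who takes $o_1$ or $x$. With Ann's coordinate first, let
$$V_x=\{(8,2),(2,8)\},\qquad V_{o_1}=\{(6,4)\},\qquad V_{o_2}=\{(4,6)\}.$$
Then $x$ wins from $\{x,o_1\}$ and from $\{x,o_2\}$. In the full menu, $x$ beats $o_1$ but keeps only $(8,2)$, so $o_2$ wins.

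Backward induction with fixed values for the options cannot produce these choices, because Bob would compare $x$ with $o_2$ both in $\{x,o_2\}$ and in the full menu. Forward induction produces them when $G_x$ is a Battle of the Sexes, by the familiar argument that the last player to forgo an outside option gets her way. $\diamond$

**Theorem 3.** *For any observed tree and single-valued data on a subgame-closed family of menus, the following are equivalent:*

1. *the data are FI-rationalizable;*
2. *they are cardinally FI-rationalizable;*
3. *they are generated by a claim system.*

*Given a claim system, each $G_x$ can be taken to be a simultaneous-move game with $|V_x|$ actions per player.*

### 4.2 The Complexity of the Test

Call single-valued data *BI-rationalizable* if there are strict preferences over $X$ for which each $C(A)$ is the backward induction outcome of the pruned tree.

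On a subgame-closed family this is easy to test, by reasoning in the manner of Ray and Zhou (2001). At each node $h$, the option $C(A_h)$ must equal $C(A_y)$ for the child $y$ leading to it. The mover must prefer it to $C(A_{y'})$ for every other available child $y'$. These preferences exist exactly when each player's comparisons are acyclic, which can be checked in polynomial time.

**Theorem 4.** *Given an observed tree and explicitly listed single-valued data on a subgame-closed family of menus, deciding FI-rationalizability is NP-complete. It remains so with two players, two decision nodes, and menus of at most three options.*

The positive instances in our reduction need only continuation games of size at most $2\times2$. Hence the hardness persists for an observer who knows that the hidden games are that small. By Theorem 1, two decision nodes is the least number for which the test can be hard, unless $\mathsf P=\mathsf{NP}$.

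## 5. Discussion

### 5.1 On Exact Rationalization

We require $C(A)$ to equal the set of surviving options. If only inclusion were required, complete indifference would rationalize all data. Accordingly, Theorem 2 concerns games whose limiting solution matches the data. It makes no claim about models in which players stop reasoning early.

### 5.2 On What Is Observed

Two problems remain open here. We do not characterize set-valued data with several observed nodes. Nor do we treat an observer who also sees the continuation game forms and their terminal histories, as in Ray and Zhou (2001). Finally, Theorem 4 concerns subgame-closed families, which need not contain every menu. The characterizations in Theorems 1 and 3 apply in particular when every menu is observed.

## Appendix A. Proofs

### A.1 Proofs of Section 2

*Proof of Lemma 2.1.* A best reply to a belief is not weakly dominated on the support of that belief. This gives the first assertion.

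For the second, suppose that no member of $R_i(h)$ weakly dominates $s_i$ on a nonempty $Q\subseteq R_{-i}(h)$. Give each $q\in Q$ the weight $M^{r_i(z)}$, where $z$ is the outcome of $(s_i,q)$. The weighted sum of the losses $1-u_i$ of $s_i$ is $|Q|<M$. Any other member of $R_i(h)$ is either indifferent to $s_i$ throughout $Q$ or strictly worse somewhere. In the latter case its weighted loss is at least $M$. Hence $s_i$ is a best reply to the normalized weights. ∎

**Lemma A.1.** *No player loses all her strategies along an elimination sequence $R^0,\dots,R^k$. For every $\mu\in\Delta(R^k_{-i})$, the set $R_i^k$ contains a best reply to $\mu$ among all of $S_i$. Consequently, $g_i(R^k)$ is nondecreasing in $k$.*

*Proof.* Let $\nu^\ell$ be uniform on $R^\ell_{-i}$. Choose $s_i\in S_i$ to maximize lexicographically its expected utilities against $\mu,\nu^{k-1},\dots,\nu^0$. It is then also a lexicographic maximizer among mixed strategies.

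Suppose that $s_i$ is deleted from $R^\ell$, with $\ell<k$, because a mixture $\sigma_i$ dominates it at $h$. Consider following $s_i$ but switching to $\sigma_i$ from $h$ onwards. By perfect recall, this mixed strategy is at least as good as $s_i$ on $R^\ell_{-i}$ and strictly better on $R^\ell_{-i}(h)$. It is therefore weakly better against $\mu,\nu^{k-1},\dots,\nu^{\ell+1}$ and strictly better against $\nu^\ell$, a contradiction. So $s_i\in R^k_i$.

The same argument without $\mu$ gives nonemptiness, by induction on $k$. Finally, the maximum in $g_i(R^k)$ may be taken over $S_i$, while the set of beliefs shrinks with $k$. ∎

*Proof of Lemma 2.2.* Suppose that $s_i$ is not conditionally dominated in $P$. If $P_{-i}$ allows no information set of $i$, all her strategies give the same outcomes. Otherwise it allows one, $h$, that is preceded by no other move of hers. Then $P_i(h)=P_i$, and a belief justifying $s_i$ at $h$ makes it a best reply in $P_i$. In both cases $s_i$ is not $0$-dominated.

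For the remaining assertions, define a game $G[\theta]$. The players with $\theta_i>0$ simultaneously and publicly choose In or Out. If all choose In, then $G$ is played. Otherwise each player who chose Out receives $\theta_i$, and everyone else receives $0$. For a restriction $P$ of $G$, obtain $P^+$ by prefixing In and adding Out for those players.

A strategy is $\theta$-dominated in $P$ if and only if it is conditionally dominated in $P^+$. Inside $G$ the conditional problems coincide, so only the first move of a player with $\theta_i>0$ needs checking. A belief justifying $(\mathrm{In},s_i)$ there must give positive probability to $G$ being played. Conditional on that event, $s_i$ is optimal in $P_i$ and earns at least $\theta_i$. Conversely, any belief on $P_{-i}$ with these properties justifies $(\mathrm{In},s_i)$. Thus the steps leading to a $\theta$-reduction form an elimination sequence of $G[\theta]$.

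*Part 1.* Let $P$ be a complete $\theta$-reduction, and extend its sequence to a complete elimination sequence of $G[\theta]$. If $P$ is empty, no outcome of $G$ survives. Otherwise no strategy in $P$ is ever deleted, because its justifying beliefs remain available as long as all of $P$ is present. So the surviving outcomes of $G$ are exactly those induced by $P$, and Remark 2.1 shows that they do not depend on $P$. For monotonicity, extend a complete $\theta$-reduction to a complete $\theta'$-reduction.

*Part 2.* We may assume $t>\theta_i$. Extend $P$ to a complete $\theta$-reduction $Q$, which is nonempty. Against any $\mu\in\Delta(Q_{-i})$, some member of $P_i$ earns at least $t$. By Lemma A.1 in $G[\theta]$, so does some member of $Q_i^+$, and this member is not Out. Hence every best reply in $Q_i$ earns at least $t$. It follows that $Q$ is a complete $(\theta\vee te_i)$-reduction.

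*Part 3.* Let $P$ be a nonempty complete $\theta$-reduction. For each $s_i\in P_i$, take the largest payoff that it earns against a belief on $P_{-i}$ to which it is a best reply in $P_i$. Let $v_i(P)>0$ be the minimum of these payoffs over $P_i$. Then $\theta\le v(P)$, and $P$ is a complete $v(P)$-reduction. The finitely many vectors $v(P)$ obtained as $\theta$ varies form the required set. It is nonempty because $0\in D(G)$ by Lemma A.1.

*Part 4.* In $G[te_i]$, Out is conditionally dominated in $P^+$ exactly when $g_i(P)>t$. A complete $te_i$-reduction with $g_i\le t$, whether empty or not, therefore yields a complete elimination sequence in which Out survives. By Remark 2.1, no elimination sequence can delete Out. ∎

*Proof of Lemma 2.3.* A strategy of $i$ is an option $x$ together with a strategy in $G_x$. A strategy of $j\ne i$ has one component for each $G_x$. Call a restriction *split* if
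$$R_i=\bigsqcup_x P_{x,i}\qquad\text{and}\qquad R_j=\prod_xP_{x,j}\quad(j\ne i).$$
Put $P_x:=\prod_{j\in I}P_{x,j}$. Any collection of beliefs on the sets $P_{x,-i}$ is the collection of marginals of a belief on $R_{-i}$. Hence $\gamma:=g_i(R)=\max_xg_i(P_x)$.

We claim that a strategy is conditionally dominated in $R$ exactly when it has a component that is $\gamma e_i$-dominated in a nonempty $P_x$. Inside $G_x$, the conditional problems are those of $P_x$, up to duplicated strategies. At the root, a best reply $(x,s_i)$ is optimal in $P_{x,i}$ and earns at least $\gamma$. Conversely, if a belief on $P_{x,-i}$ gives $s_i$ these properties, combine it with beliefs that hold every other option to at most $\gamma$. This justifies $(x,s_i)$ at the root and proves the claim. When $|A|=1$, the claim follows from the first assertion of Lemma 2.2, since every best reply earns at least $\gamma$.

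Thus every $R^k$ is split. As $\gamma^k$ is nondecreasing by Lemma A.1, part 1 follows. In the limit, $P^\infty_x$ is a complete $\gamma^\infty e_i$-reduction with guarantee at most $\gamma^\infty$. Lemma 2.2(4) gives $\gamma^\infty\in F_x$ for all $x$.

Finally, let $t\in\bigcap_xF_x$. Each $P_x^0$ is a $te_i$-reduction, so $\gamma^0\le t$. If $\gamma^k\le t$, each $P_x^{k+1}$ is a $te_i$-reduction, so $\gamma^{k+1}\le t$. Hence $\gamma^\infty\le t$. ∎

### A.2 Proofs of Section 3

Write $\gamma(A)$ for the value of $\gamma^\infty$ at menu $A$.

For a finite set $J\subseteq(-\infty,0]$ containing $0$, define a base game $\mathsf M(J)$. Ann and Bob each name an element of $J$. Ann's payoff is the smaller of the two numbers. Bob's payoff is $1$ if they agree and $0$ otherwise. Any further players are inactive. Ann's unique favourite profile is $(0,0)$, at which Bob plays his unique best reply.

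**Lemma A.2.** *Consider the money-burning completion with base game $\mathsf M(J)$, amounts $b(x)$, and any Bernoulli utilities representing its payoffs ordinally. Let $\tau(A)$ be the least $t$ such that*
$$t+b(x)\in J\cup(0,\infty)\quad\text{for all }x\in A.\tag{A.1}$$
*The action pairs that survive after $x$ in $\Gamma_A$ are those in which both numbers are at least $\tau(A)+b(x)$. In particular, $x$ survives if and only if $\tau(A)+b(x)\le0$.*

*Proof.* Ann's utility is $\varphi$ of her net payoff, for some increasing bijection $\varphi:\mathbb R\to(0,\infty)$. Give her the aspiration $\varphi(t)$ in $G_x$, and let $J':=\{a\in J:a\ge t+b(x)\}$.

Her actions outside $J'$ always earn less than $\varphi(t)$, so they can be deleted. If $J'$ is empty, so is the reduction. Otherwise Bob's actions outside $J'$ are now dominated by the uniform mixture over $J'$. The remaining restriction $J'\times J'$ is complete, since naming any number is a best reply to that number and meets Ann's aspiration. Her guarantee there is $\varphi(\min J'-b(x))$.

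Hence $\varphi(t)\in F_x$ if and only if $t+b(x)\in J\cup(0,\infty)$. Now apply Lemmas 2.3 and 2.2(1). ∎

*Proof of Theorem 1.* The implication $4\Rightarrow1$ is immediate, and $1\Rightarrow2$ follows from Lemma 2.1.

$[2\Rightarrow3]$ Order the options by their caps, breaking ties arbitrarily. By Lemma 2.3, the members of $C(B)$ have caps at least $\gamma(B)$, and the members of $L(B)$ have caps below $\gamma(B)$. This gives (C1). By (2.1), $\gamma(B)$ is a resting point of every member of $B\cup L(B)$. So $A\subseteq B\cup L(B)$ implies $\gamma(A)\le\gamma(B)$, which gives (C2).

$[3\Rightarrow4]$ Assign the amounts $0,1,3,7,\dots$ to the options, from the highest to the lowest. A nonzero difference $2^k-2^\ell$ determines $(k,\ell)$, so
$$b(x)-b(y)=b(x')-b(y')\neq0\quad\Longrightarrow\quad x=x',\ y=y'.\tag{A.2}$$

For each $B\in\mathcal D$ with $|C(B)|\ge2$, choose a non-integer $t_B$ such that
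$$\{x:t_B+b(x)>0\}=L(B).$$
There is an interval of such numbers, so we can give the $t_B$ distinct fractional parts. Define
$$J:=\{0\}\cup\{t_B+b(x):B\in\mathcal D,\ |C(B)|\ge2,\ x\in C(B)\}.$$
By (C1), $J\subseteq(-\infty,0]$.

Fix $A\in\mathcal D$, and let $A'$ be the set of options that survive in $\Gamma_A$. Both $A'$ and $C(A)$ contain the highest member of $A$, by Lemma A.2 and (C1) respectively.

First, $C(A)\subseteq A'$. This is clear if $|C(A)|=1$. Otherwise $t_A$ satisfies (A.1). Thus $\tau(A)\le t_A$, and every member of $C(A)$ survives.

Second, $A'\subseteq C(A)$. This is clear if $|A'|=1$. Otherwise the numbers $\tau(A)+b(x)$, for $x\in A'$, are at least two distinct members of $J$ with a common fractional part. That fractional part belongs to exactly one $t_B$. Hence, for each $x\in A'$, there is an $x'\in C(B)$ with
$$\tau(A)+b(x)=t_B+b(x').$$
Subtracting two such equations and using (A.2) gives $x'=x$. Therefore $\tau(A)=t_B$, $A'\subseteq C(B)$, and $A\setminus A'\subseteq L(B)$. Condition (C2) now gives $A'\subseteq C(A)$.

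This holds for all Bernoulli utilities, and hence for ICBD by Lemma 2.1.

*The test.* Condition (C2) says that, whenever $A\cap C(B)\not\subseteq C(A)$, the set $A\setminus B$ is nonempty and each option rejected from $B$ lies below some member of $A\setminus B$. Nonemptiness can be checked directly. All remaining requirements, including (C1), have the form "$y$ lies below some member of the set $K$", and there are polynomially many.

Build the order from the top, each time placing any option whose requirements are met by the options already placed. If a consistent order exists, its highest unplaced option is always eligible. So the procedure succeeds exactly when a consistent order exists. ∎

*Proof of Corollary 1.* Necessity is (C1). For sufficiency, let each $G_x$ be a single outcome and give Ann the stated order. ∎

*Proof of Corollary 2.* Set $C(\{0\}\cup K):=\{0\}$ for $K\in\mathcal M$, and $C(\{0\}\cup K):=\{0\}\cup K$ otherwise. Rank smaller amounts higher. Condition (C1) is clear. In (C2), either $C(B)=\{0\}$, which is always chosen, or $L(B)=\emptyset$. In the latter case nothing is rejected from any observed submenu of $B$, because $\mathcal M$ is closed under supersets.

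Apply the construction above with every $t_B<-2^{n+1}$. All nonzero members of $J$ are then below $-2^n$, which gives the required gap. Let $K\in\mathcal M$ and $A=\{0\}\cup K$. Some amount is rejected, so $\tau(A)>-2^n$. The amount $0$ survives, so $\tau(A)\in J$. Hence $\tau(A)=0$, and Lemma A.2 leaves only the pair $(0,0)$. ∎

*Proof of Theorem 2.* Rationalizability follows from Corollary 2, with $\mathcal M$ the family of sets containing a complete triple.

Fix any cardinal rationalization. By Lemma 2.1, this covers the ordinal ones. Write $A_\ell:=\{0\}\cup N_\ell$ and $t_\kappa:=\gamma(X\setminus\kappa)$, and let $i$ be Ann. By Lemma 2.3,
$$t_\kappa\in F_x\quad\text{and}\quad t_\kappa\le c_x\qquad\text{for all }x\notin\kappa.\tag{A.3}$$

Suppose that $t_\kappa\in F_x$ also for the member $x$ of $\kappa\cap N_\ell$. Then $\gamma(A_\ell)\le t_\kappa$, so the other two members of $N_\ell$ survive at $A_\ell$, contrary to the data. Hence $\kappa=\{x:t_\kappa\notin F_x\}$, and the numbers $t_\kappa$ are distinct. List them as $t_1<\dots<t_{3^m}$.

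Consecutive transversals in this list differ in some triple. So there are an $\ell$ and indices $j_1<\dots<j_r$, with $r=\lceil(3^m-1)/m\rceil$, such that the transversals in positions $j_k$ and $j_k+1$ differ in $N_\ell$. No member of $A_\ell$ lies in both. By (A.3),
$$F_x\cap\{t_{j_k},t_{j_k+1}\}\neq\emptyset\qquad\text{for all }x\in A_\ell\text{ and }k\le r.\tag{A.4}$$

Consider the maximal sequence in $\Gamma_{A_\ell}$. We show by induction that $\gamma^{k-1}\le t_{j_k+1}$ for $k=1,\dots,r$. Each $P_x^{k-1}$ is a $t_{j_k}e_i$-reduction. For $k=1$ this is trivial, and for $k>1$ it follows from Lemma 2.3(1) and
$$\gamma^{k-2}\le t_{j_{k-1}+1}\le t_{j_k}.$$
It is then also a $t_{j_k+1}e_i$-reduction. By (A.4), its guarantee is at most $t_{j_k+1}$. Maximizing over $x$ completes the induction.

Thus each $P_x^r$ is a $t_{j_r+1}e_i$-reduction. By (A.3), two members of $N_\ell$ have caps at least $t_{j_r+1}$. Their reductions cannot be empty, so they survive $r$ rounds.

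For the upper bound, use the completion in the proof of Theorem 1, where $|J|\le1+nd$. Every round that changes the restriction deletes an action of Ann or Bob from one of at most $n$ copies of $\mathsf M(J)$. There are at most $2n|J|$ such actions. ∎

### A.3 Proofs of Section 4

**Lemma A.3 (The Second Price).** *Let $\Gamma$ be the game in Lemma 2.3. Suppose that $|A|\ge2$ and that only $y\in A$ survives. Put $p:=\max_{x\ne y}c_x$. Then $p<\gamma^\infty\le c_y$, and for both $t=p$ and $t=\gamma^\infty$,*
$$D(\Gamma)=\{\theta:\theta\vee te_i\in D(G_y)\}.$$

*Proof.* The inequalities follow from Lemma 2.3. Fix $\theta$ and let $\theta':=\theta\vee\gamma^\infty e_i$. The restriction $R^\infty$ is a $\theta$-reduction with guarantee $\gamma^\infty$. By Lemma 2.2(1)–(2), $\theta\in D(\Gamma)$ if and only if $\theta'\in D(\Gamma)$.

Now $R^\infty$ and $P^\infty_y$ are $\theta'$-reductions of $\Gamma$ and $G_y$ respectively. In a split restriction whose only nonempty part is $P_y$, a strategy is $\theta'$-dominated exactly when its $y$-component is. We can therefore complete the two reductions in step. Hence $\theta'\in D(\Gamma)$ if and only if $\theta'\in D(G_y)$. This proves the case $t=\gamma^\infty$.

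For $t=p$, take a complete $pe_i$-reduction $P$ of $G_y$, and let $q:=\max\{p,g_i(P)\}$. Every best reply in $P_i$ earns at least $g_i(P)$, so $P$ is also a complete $qe_i$-reduction. Thus $q\in F_y$ by Lemma 2.2(4). By (2.1), $q\in F_x$ for $x\ne y$ as well. So $q\ge\gamma^\infty>p$, which means that $g_i(P)\ge\gamma^\infty$.

Since $P$ is a $(\theta\vee pe_i)$-reduction, Lemma 2.2(2) shows that $\theta\vee pe_i\in D(G_y)$ implies $\theta'\in D(G_y)$. The converse follows from monotonicity. ∎

*Proof of Theorem 3.* The implication $1\Rightarrow2$ follows from Lemma 2.1. For a fixed menu $A$, write $\Gamma_h$ for the subgame of $\Gamma_A$ at $h$. Apart from forced moves, this is the game with menu $A_h$.

$[2\Rightarrow3]$ By Lemma 2.2(3), write $D(G_x)={\downarrow}V_x$. Perturb these points to obtain a claim system, preserving all strict inequalities between coordinates. Run its auctions on a menu $A\in\mathcal D$, and let $\overline W_h$ be the set of unperturbed points corresponding to $W_h$. We show by induction from the leaves that $w_h$ is the only option surviving in $\Gamma_h$, and that
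$$D(\Gamma_h)={\downarrow}\overline W_h.$$

This is clear at a leaf, and it is inherited at a node with one available child. Let $h$ belong to $i$ and have several available children. Because $A_h\in\mathcal D$, exactly one option survives in $\Gamma_h$, and hence exactly one child $y$ does. Apply Lemma A.3 to the subgames at the children. By induction, their caps are their unperturbed bids. So $y$ is the highest bidder, and $p$ is the second-highest unperturbed bid.

By Lemmas 2.3(2) and 2.2(1), the outcomes that survive in $\Gamma_h$ also survive in $\Gamma_y$. The surviving option is therefore $w_y=w_h$. Moreover, Lemma A.3 gives
$$D(\Gamma_h)={\downarrow}\{v\in\overline W_y:v_i\ge\gamma^\infty\}={\downarrow}\{v\in\overline W_y:v_i\ge p\}.$$
Since $\gamma^\infty>p$, the set $\overline W_h$ lies between the two sets in braces. This completes the induction. At the root we obtain $w_h=C(A)$.

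$[3\Rightarrow1]$ Replace the coordinates of the claims by even integers, preserving their order. Arrange the players in a cycle, with $j+1$ following $j$. In $G_x$, every player $j$ simultaneously names a claim $v^j\in V_x$ and receives
$$\min_{k\in I}v^k_j-\mathbf 1[v^j\ne v^{j+1}].$$
Fix any Bernoulli utilities representing these payoffs ordinally, and a menu $A$. We show by induction that $\Gamma_h$ has an elimination sequence after which

- every remaining profile reaches $G_{w_h}$; and
- the claims named there by each player's remaining strategies are exactly those in $W_h$.

At a leaf, nothing needs deleting. At a node $h$ of player $i$, first carry out the sequences of the children, deleting every strategy whose component is deleted. This is legitimate because the restriction remains split and all its parts remain nonempty.

Then repeat the following step while $i$ still enters at least two children. Let $v$ be the remaining claim with the smallest $i$-th coordinate among these children, and let $y$ be its child. Entering $y$ and naming $v$ pays $i$ at most $v_i$. Every remaining strategy that enters another child pays at least $(v_i+2)-1$. So delete all her strategies that enter $y$ and name $v$. If $v$ was the last claim of $y$, this child is no longer entered.

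Otherwise, go backwards around the cycle, $j=i-1,i-2,\dots$, deleting each other player's strategies that name $v$ in $G_{w_y}$. These strategies are B-dominated at $j$'s information set in that game. To see this, take any nonempty set $Q$ of remaining opponents' profiles that allow it. Player $j+1$ never names $v$ in $Q$. Among the claims that she does name, let $v'$ have the largest $j$-th coordinate. On $Q$, naming $v'$ pays $j$
$$\min_{k\neq j}v_j^k-\mathbf 1[v'\neq v^{j+1}],$$
whereas naming $v$ pays at most $\min_{k\ne j}v_j^k-1$. Thus $v'$, which is still available to $j$, weakly dominates $v$ on $Q$. By Lemma 2.1, the deletions are legitimate.

Claims are removed in increasing order of their $i$-th coordinates until one child is left. That child is the highest bidder, and its remaining claims are those above the second-highest bid. This completes the induction.

At the root, extend the sequence to a complete one. By Lemma A.1 and Remark 2.1, the winner is the only option that survives the maximal sequence. By Lemma 2.1, the same holds for ICBD. ∎

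*Proof of Theorem 4.* By Theorem 3, we must decide whether some claim system generates the data.

*Membership in NP.* Given such a system, retain one claim of each option. For each observed menu and each bidding node, also retain the claim that makes its bid. By induction from the leaves, discarding all other claims changes no bid on an observed menu. Polynomially many claims remain, and their coordinates can be replaced by ranks. This is a certificate that can be checked in polynomial time.

*Hardness.* We reduce from 3-SAT. Index the three positions of each clause $q$ by $k\in\mathbb Z/3\mathbb Z$. At the root, Bob either picks one of the options $y_{q,k}$ or passes to Ann. Ann's options are all the literals, together with an option $x_{q,k}$ for every clause position.

Let $\lambda$ be the literal in position $(q,k)$, let $\bar\lambda$ be its negation, and abbreviate $x:=x_{q,k}$. The data consist of all singleton menus and, for each position,
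$$C(\{x,\lambda\})=C(\{x,\bar\lambda\})=x,$$
$$C(\{x,\bar\lambda,y_{q,k}\})=x,\qquad C(\{x,\lambda,y_{q,k+1}\})=y_{q,k+1}.$$
This family of menus is subgame-closed. We list Ann's coordinate first.

Suppose that a claim system generates the data. Let $\alpha(\lambda)$ be the bid of $\lambda$ at Ann's node, and $\beta(y)$ the bid of $y$ at Bob's node. By the two-option menus, $x$ wins at Ann's node in both three-option menus. The first of these shows that some $v\in V_x$ satisfies
$$v_1>\alpha(\bar\lambda)\quad\text{and}\quad v_2>\beta(y_{q,k}).$$
The second shows that no $v\in V_x$ satisfies both $v_1>\alpha(\lambda)$ and $v_2>\beta(y_{q,k+1})$. Consequently,
$$\alpha(\bar\lambda)<\alpha(\lambda)\qquad\text{or}\qquad\beta(y_{q,k})<\beta(y_{q,k+1}).$$
Declare $\lambda$ true when $\alpha(\lambda)>\alpha(\bar\lambda)$. The second alternative cannot hold at all three positions of a clause. So every clause contains a true literal.

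Conversely, take a satisfying assignment. Set $\alpha(\lambda):=4$ for true literals and $\alpha(\lambda):=2$ for false ones. In each clause choose a position $k_0$ with a true literal, and set
$$\beta(y_{q,k_0+1}):=2,\qquad\beta(y_{q,k_0+2}):=4,\qquad\beta(y_{q,k_0}):=6.$$
Let $V_\lambda:=\{(\alpha(\lambda),0)\}$ and $V_y:=\{(0,\beta(y))\}$. For the position $(q,k)$ with literal $\lambda$, let
$$V_{x_{q,k}}:=\big\{\big(\alpha(\bar\lambda)+1,\ \beta(y_{q,k})+1\big),\ (7,0)\big\}.$$

The option $x=x_{q,k}$ always wins at Ann's node, bidding $7$. Against $\bar\lambda$ it keeps its first claim, and then outbids $y_{q,k}$. Against $\lambda$ there are two cases.

- If $\lambda$ is true, the first claim is discarded, because $3<4$. Then $x$ bids $0$ at Bob's node and loses.
- If $\lambda$ is false, then $k\ne k_0$. So $x$ bids at most $\beta(y_{q,k})+1<\beta(y_{q,k+1})$ and loses.

All comparisons used are strict. A small perturbation therefore gives a claim system that generates the data, with at most two claims per option. ∎
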